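\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cq}{\mathsf{cq}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\buf}{\mathsf{Buffer}}
\newcommand{\SCH}{\mathsf{SCH}_{\mathrm{avg}}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Qmix}{Q_{\mathrm{mix}}}
\newcommand{\Preg}{\mathcal{P}}
\newcommand{\Creg}{\mathcal{C}}
\newcommand{\Snc}{\mathcal{S}_{\mathrm{NC}}}
\newcommand{\Sseven}{\mathcal{S}_{7}}

\begin{document}

\title{A Short Optimality Proof For Opportunistic Scheduling of Downlink
2-Flow Network Coding With I.I.D.\ Channel Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

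\begin{abstract}
A base station serves two clients over a broadcast erasure channel with
instant acknowledgements. The channel quality is i.i.d., takes finitely many
values, and is known before each transmission. Headers are not charged. Kuo
and Wang showed that seven XOR-based coding operations, driven by a deficit
maximum-weight scheduler, have a mean-rate stability region equal to the
Shannon capacity region.

We give a short, self-contained proof for the same scheme, converse included.
One averaging inequality replaces the comparison of linear programs, and one
pathwise count bounds the number of slots lost to empty queues. For bounded
i.i.d.\ arrivals, the proof gives an expected backlog of $O(\sqrt t)$ on the
whole capacity region, including its boundary. Scheduling ties may be broken
arbitrarily if both clients have positive reception probability under every
channel quality. Otherwise we break them in favor of fewer input queues.
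\end{abstract}

\section{Introduction}

Inter-session network coding (INC) turns overheard packets into throughput
\cite{COPE}. Suppose that a source has a packet $X$ for client $d_1$ and a
packet $Y$ for client $d_2$, and that each client has overheard the packet of
the other. The single transmission $[X+Y]$ then serves both. On a broadcast
erasure channel of fixed quality with feedback, such sums and uncoded
transmissions suffice to reach capacity \cite{GT}.

They no longer suffice when the quality varies \cite{WH}. It can pay to send
$[X+Y]$ before either packet has been heard, and to resolve the sum later on
a better channel. Kuo and Wang \cite{KW} built a scheme with seven operations
on this idea, and scheduled it by a variant of the deficit maximum-weight rule
of Jiang and Walrand \cite{JW}. Their main theorem \cite[Proposition~4]{KW}
says that the mean-rate stability region of this scheme is the Shannon
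capacity region.

A proof has to overcome two difficulties. {\bf Difficulty~1:} Seven operations
must be shown to do as well as an arbitrary code. In \cite{KW}, their flow
equations are compared with the capacity characterization of Wang and Han
\cite{WH}, a linear program with 18 auxiliary variables per channel quality.
{\bf Difficulty~2:} The scheduler consults signed counters instead of the real
queues, so it may select an operation for which no packet is available. In
\cite{KW}, this loss is controlled through four queue-length processes and a
count of null activities. The details of both steps are deferred to appendices
of a technical report.

This paper gives a direct argument for each step.

{\em Contribution 1:} We show that the entropy converse directly implies the
inequality that a maximum-weight scheduler needs
(Lemma~\ref{lem:key}). The proof averages four back pressures with product
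weights. No flow is constructed and no duality theorem is used.

{\em Contribution 2:} We bound the lost slots by examining the last time each
queue caused one (Proposition~\ref{prop:spn}). This also reproves the general
scheduling result \cite[Proposition~3]{KW} for acyclic stochastic processing
networks (SPNs) with binary random departures.

{\em Contribution 3:} Together, these arguments prove the main theorem of
\cite{KW} in its i.i.d.\ setting, with an $O(\sqrt t)$ backlog bound that
holds on the boundary as well (Proposition~\ref{prop:main}). Under the
positivity assumption of \cite{KW}, any tie-breaking rule is allowed. A simple
tie-breaking rule covers all other channels.

The only outside tools are basic entropy rules, Fano's inequality, and the
maximal inequality for nonnegative supermartingales.

{\bf Organization of this work:} Section~\ref{sec:model} gives the model and
the converse. Section~\ref{sec:ops} describes the seven operations and checks
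decodability. Section~\ref{sec:sched} analyzes the scheduler, and
Section~\ref{sec:combined} proves the main result.

{\bf Related Results:} Besides \cite{KW}, the closest work is that of
Heindlmaier and Saeedi Bidokhti \cite{HS}, who independently determined the
capacity region for Markov channel states. The four-inequality description of
the region used below is theirs, as is the idea of relating its parameters to
the probabilities of coding operations. Our converse is a condensed form of
theirs, and the device of giving one receiver both outputs goes back to
\cite{OL}. For achievability, they analyze a randomized scheme by max-flow
min-cut, match the cut bounds to the converse, and treat a maximum-weight
scheme by a finite-horizon drift argument. In our setting,
Lemma~\ref{lem:key} replaces the flow and cut analysis. Their scheduler uses
the real queues and is not the one in \cite{KW}. It handles channels with
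memory and is strongly stable in the interior of the region. We claim neither
property here.

Quadratic drift for maximum-weight scheduling is due to \cite{TE}, and its use
for mean-rate stability is standard \cite{Neely}. Our condition
\eqref{eq:cond} is an instance of Blackwell's approachability condition
\cite{Blackwell}; see \cite{WX} for the connection with scheduling. Signed
counters are also compared with real queues in dynamic matching
\cite{NS,Mathieu}, where an infeasible action is postponed instead of
discarded. Looking at the last time a queue was empty is a familiar device
from the theory of reflected processes; see, e.g., \cite{HR}.

\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{Problem Formulation}\label{sub:model}

We use the model of \cite{KW}. In each slot $t=1,2,\ldots$, the source may
broadcast one packet $W(t)\in\mathsf{GF}(\varrho)$.

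{\em Arrivals:} Client $d_1$ wants the session-1 packets $X_1,X_2,\ldots$, and
$d_2$ wants the session-2 packets $Y_1,Y_2,\ldots$. Their values are
independent and uniform on $\mathsf{GF}(\varrho)$. In slot $t$, $A_i(t)$
session-$i$ packets arrive, and they can be used from slot $t+1$ on. The pairs
$(A_1(t),A_2(t))$ are i.i.d.\ and bounded, with mean $(R_1,R_2)$.

{\em Channel:} Let $\cq(t)$ be the channel quality, and let $\ve Z(t)$ record
which clients receive in slot $t$. The pairs $(\cq(t),\ve Z(t))$ are i.i.d.
The channel, the arrivals and the packet values are mutually independent. The
quality takes each value $c$ of a finite set $\CQ$ with probability $f_c>0$.
Given $\cq(t)=c$, client $d_i$ receives with probability $p_i(c)$, and at
least one client receives with probability $u(c)$. Thus $u\ge p_i$, and
$u-p_1$ is the probability that only $d_2$ receives. The two receptions may be
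dependent. For a function $g$ on $\CQ$, write
\[
\av{g}=\sum_{c\in\CQ}f_c\,g(c).
\]

{\em Control Information:} The source learns $\cq(t)$ before transmitting and
$\ve Z(t)$ afterwards. The {\em control history} consists of the arrival
counts, qualities and receptions observed so far. As in \cite{KW}, headers are
not charged; they may depend only on the control history. The converse below
holds even if the clients know this entire history. The scheme needs headers
only to name the one or two packets in each transmission.

{\em Schemes:} The source holds a set $\buf_i(t)$ of session-$i$ packets,
initially empty. New arrivals join this set, and the control history
determines which packets are discarded. The packet $W(t)$ is a function of the
two buffers and the control history. We require {\em decodability}: after each
slot $t$, the receptions of $d_i$ and the contents of $\buf_i(t+1)$ determine
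all session-$i$ packets that have arrived.

\begin{definition}
A scheme is {\em mean-rate stable} if $\EE|\buf_i(t)|=o(t)$ for $i=1,2$. The
region $\Snc$ is the set of means $(R_1,R_2)$ of arrival processes for which
some scheme is mean-rate stable.
\end{definition}

\begin{definition}
In a {\em block code}, all packets are present at the start. The {\em Shannon
capacity region} $\Creg$ is the closure of the set of $(R_1,R_2)$ for which
there are block codes of lengths $T\to\infty$ that carry $TR_i+o(T)$ packets
to $d_i$ with error probability tending to zero.
\end{definition}

\subsection{An Outer Bound on the Shannon Capacity Region}

Following \cite{HS}, let $\Preg$ be the set of $(R_1,R_2)\ge0$ for which there
are functions $\alpha,\beta:\CQ\to[0,1]$ with
\begin{align}
R_1&\le\av{p_1\alpha},& R_2&\le\av{u(1-\alpha)},\label{eq:alpha}\\
R_2&\le\av{p_2\beta},& R_1&\le\av{u(1-\beta)}.\label{eq:beta}
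\end{align}
This set is compact. One argument bounds both block codes and stable schemes.

\begin{proposition}\label{prop:outer}
$\Creg\subseteq\Preg$ and $\Snc\subseteq\Preg$.
\end{proposition}

\begin{IEEEproof}
Consider a block code of length $T$, or the first $T$ slots of a stable
scheme. Let $\ve X$ and $\ve Y$ list the first $N$ packets of each session,
where $N$ is a deterministic bound on the number of packets involved. Fix the
control history $\omega$ of all $T$ slots. Let $H_\omega$ and $I_\omega$
denote entropy and mutual information given $\omega$, in base $\varrho$. Let
$U_i$ list the packets received by $d_i$, and let $U$ list those received by
at least one client. Then
\begin{equation}\label{eq:fano}
\begin{aligned}
\EE I_\omega(\ve X;U_1)&\ge TR_1-o(T),\\
\EE I_\omega(\ve Y;U_2)&\ge TR_2-o(T).
\end{aligned}
\end{equation}
For block codes this is Fano's inequality. For a stable scheme, $TR_i$
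session-$i$ packets arrive on average, and by decodability their entropy given
$U_i$ is at most $|\buf_i(T+1)|$.

Let $U^{<t}$ be the part of $U$ sent before slot $t$, and put
\[
h_t=H_\omega\bigl(W(t)\mid \ve X,U^{<t}\bigr)\in[0,1],
\]
taking $W(t)=0$ in an idle slot. The chain rule gives
\begin{align*}
I_\omega(\ve X;U_1)&=H_\omega(U_1)-H_\omega(U_1\mid\ve X)\\
&\le\sum_{t:\ d_1\text{ receives}}(1-h_t),\\
I_\omega(\ve Y;U_2)&\le H_\omega(U\mid\ve X)
=\sum_{t:\ d_1\text{ or }d_2\text{ receives}}h_t .
\end{align*}
The first bound uses that $U^{<t}$ contains the earlier receptions of $d_1$.
The second uses the independence of $\ve X$ and $\ve Y$.

The number $h_t$ is determined by the control history available before
transmission $t$. Given $\cq(t)$, it is therefore independent of $\ve Z(t)$.
With
\[
\alpha(c)=\frac1T\sum_{t=1}^T\EE\{1-h_t\mid\cq(t)=c\},
\]
the two sums have means $T\av{p_1\alpha}$ and $T\av{u(1-\alpha)}$. Combine
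this with \eqref{eq:fano}, and let $T\to\infty$ along a subsequence on which
$\alpha$ converges. This gives \eqref{eq:alpha}. Exchanging the clients gives
\eqref{eq:beta}.
\end{IEEEproof}

\section{The Seven INC Operations}\label{sec:ops}

\subsection{Encoding Steps}

The scheme of \cite{KW} keeps five queues, which we order as
\begin{equation}\label{eq:order}
Q^1_\emptyset,\quad Q^2_\emptyset,\quad \Qmix,\quad
Q^1_{\{2\}},\quad Q^2_{\{1\}}.
\end{equation}
New session-$i$ packets join $Q^i_\emptyset$. An operation needs one entry
from each of its input queues. Entries stay where they are except as stated
below.

\begin{itemize}
\item {\sc Non-Coding-1} (NC1) sends an entry of $Q^1_\emptyset$. The entry is
removed if $d_1$ receives it, and moves to $Q^1_{\{2\}}$ if only $d_2$ does.
NC2 is symmetric.
\item {\sc Degenerate-XOR-1} (DX1) sends an entry of $Q^1_{\{2\}}$, which is
removed if $d_1$ receives it. DX2 is symmetric.
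\item {\sc Classic-XOR} (CX) sends $[P_1+P_2]$ with $P_1\in Q^1_{\{2\}}$ and
$P_2\in Q^2_{\{1\}}$. Entry $P_i$ is removed if $d_i$ receives the sum.
\item {\sc Premixing} (PM) sends $[X+Y]$ with $X\in Q^1_\emptyset$ and
$Y\in Q^2_\emptyset$. If some client receives the sum, both are removed and
one entry joins $\Qmix$. That entry is $Y$ if only $d_1$ received the sum, and
$X$ otherwise.
\item {\sc Reactive-Coding} (RC) sends an entry of $\Qmix$. The entry is
removed if both clients receive it. It moves to $Q^2_{\{1\}}$ if only $d_1$
does, and to $Q^1_{\{2\}}$ if only $d_2$ does.
\end{itemize}

We count idling as an eighth operation. Let $\ve b_n(c)\in\RR^5$ be the
expected decrease of the queue lengths when operation $n$ is executed under
quality $c$. For weights $\ve v\in\RR^5$, the {\em back pressure} of $n$ is
$\ve v\cdot\ve b_n(c)$. Table~\ref{tab:bp} is read off from the list above.

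\begin{table}[t]
\caption{Back pressures for $\ve v=(x_1,x_2,m,y_1,y_2)$}\label{tab:bp}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\hline\hline
Operation & Input queues & $\ve v\cdot\ve b_n$\\
\hline
NC1 & $Q^1_\emptyset$ & $ux_1-(u-p_1)y_1$\\
NC2 & $Q^2_\emptyset$ & $ux_2-(u-p_2)y_2$\\
DX1 & $Q^1_{\{2\}}$ & $p_1y_1$\\
DX2 & $Q^2_{\{1\}}$ & $p_2y_2$\\
CX & $Q^1_{\{2\}},\ Q^2_{\{1\}}$ & $p_1y_1+p_2y_2$\\
PM & $Q^1_\emptyset,\ Q^2_\emptyset$ & $u(x_1+x_2-m)$\\
RC & $\Qmix$ & $um-(u-p_1)y_1-(u-p_2)y_2$\\
Idle & none & $0$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Decoding and Buffer Management}\label{sub:dec}

Say that $P$ {\em unlocks} a session-$i$ packet if $d_i$ can compute that
packet from $P$ and its past receptions. Every packet unlocks itself. The
operations maintain the following invariant.

{\em Each packet that has arrived has either been decoded by its client or is
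assigned to an entry that unlocks it. An entry of $\Qmix$ is assigned one
packet of each session. Any other entry is assigned one packet, of the session
in its queue's superscript. Entries of $Q^1_{\{2\}}$ are known to $d_2$, and
entries of $Q^2_{\{1\}}$ are known to $d_1$.}

To see this, assign each new packet to itself. The NC and DX operations
clearly preserve the invariant. Under CX, a client $d_i$ that receives the sum
knows the other summand and so obtains $P_i$. Under PM, if $d_1$ has received
$[X+Y]$, then $Y$ unlocks both $X$ and $Y$; if $d_2$ has received it, then $X$
unlocks both. Under RC, each client that receives the entry decodes its own
packet. If just one client does, the entry is now known to that client and
still unlocks the packet of the other, as its new queue
requires.\footnote{In \cite{KW}, an entry of $\Qmix$ is stored as a tuple from
which our entry is read off. If both clients receive $[X+Y]$ and then only
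$d_1$ receives $X$, the rule there inserts $Y$ instead of $X$ into
$Q^2_{\{1\}}$. In that case both packets are known to $d_1$ and both unlock
$Y$. The invariant and all queue lengths are the same under either choice.}

The source retains only the entries and the packets assigned to them. This is
enough for encoding, and the invariant gives decodability. Each entry accounts
for at most one packet of each session. Writing $Q_k(t)$ for the length of the
$k$th queue in \eqref{eq:order}, we obtain
\begin{equation}\label{eq:buffer}
|\buf_i(t)|\le\sum_{k=1}^5Q_k(t).
\end{equation}

\section{The Scheduling Solution}\label{sec:sched}

\subsection{An SPN Model with Random Departure}\label{sub:spn}

The scheduler is no harder to analyze on a general network. Consider $K$
initially empty queues with length vector $\ve Q(t)$. The arrival vectors
$\ve a(t)$ have bounded nonnegative integer entries and mean $\lam$. The pairs
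$(\ve a(t),\cq(t))$ are identically distributed, and each is independent of
the past.

There are finitely many activities, each with a set of input queues and a set
of output queues. One of them is idling, for which both sets are empty. The
network is {\em acyclic}: the queues are numbered so that every input of an
activity precedes every output of that activity.

An activity is {\em feasible} if none of its input queues is empty. When
executed, it removes at most one packet from each input queue and adds at most
one to each output queue. If activity $n$ is executed in slot $t$, the
resulting decrease $\ve B(t)$ of the queue lengths has mean $\ve b_n(c)$,
given the past and $\cq(t)=c$.

This model includes the (0,1) random SPNs of \cite{KW}. It also includes the
network of Section~\ref{sec:ops}, with the order \eqref{eq:order} and
$\lam=(R_1,R_2,0,0,0)$.

\subsection{The Scheduler}

The scheduler $\SCH$ of \cite{KW} keeps counters $\ve q(t)\in\RR^K$, with
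$\ve q(1)=\ve 0$. In slot $t$ it selects a {\em preferred} activity
\[
n(t)\in\arg\max_n\ \ve q(t)\cdot\ve b_n(\cq(t)).
\]
Ties are broken by a rule that depends only on the past and on $\cq(t)$. If
$n(t)$ is feasible, it is executed. If not, nothing is executed and we call
the slot {\em lost}. In both cases,
\[
\ve q(t+1)=\ve q(t)+\ve a(t)-\ve b(t),
\]
where $\ve b(t)=\ve b_{n(t)}(\cq(t))$. We write $b_k(t)$ for the $k$th entry
of $\ve b(t)$. The counters may become negative.

\subsection{Performance Analysis}

\begin{proposition}\label{prop:spn}
Run $\SCH$ on an SPN as in Section~\ref{sub:spn}. Suppose that $b_k(t)>0$
whenever $k$ is an input queue of $n(t)$, and that
\begin{equation}\label{eq:cond}
\ve v\cdot\lam\le\bigl\langle\max_n\ve v\cdot\ve b_n\bigr\rangle
\quad\text{for all }\ve v\in\RR^K.
\end{equation}
Then $\EE Q_k(T)=O(\sqrt T)$ for every $k$.
\end{proposition}

\begin{IEEEproof}
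The update rules give
\begin{equation}\label{eq:decomp}
\ve Q(t)=\ve q(t)+\ve M(t)+\ve D(t),
\end{equation}
where
\[
\ve M(t)=\sum_{\substack{\tau<t\\ \text{not lost}}}
\bigl(\ve b(\tau)-\ve B(\tau)\bigr),\qquad
\ve D(t)=\sum_{\substack{\tau<t\\ \text{lost}}}\ve b(\tau).
\]
Fix $T$, and let $G=\max_{t\le T}\|\ve q(t)+\ve M(t)\|$ in the Euclidean norm.

{\em Step 1: $\EE G=O(\sqrt T)$.} Given the past before slot $t$, the
increment of $\ve M$ has mean zero. By \eqref{eq:cond} with $\ve v=\ve q(t)$,
the product $\ve q(t)\cdot(\ve a(t)-\ve b(t))$ has conditional mean at most
zero. The increments of $\ve q$ and $\ve M$ are bounded. Expanding the squares
therefore shows that, for some constant $C>0$ independent of $T$,
\[
V(t)=\|\ve q(t)\|^2+\|\ve M(t)\|^2+C(T-t),\quad 1\le t\le T,
\]
is a nonnegative supermartingale, with $V(1)\le CT$. The maximal inequality
for such processes states that $\PP(\max_tV(t)\ge r)\le\EE V(1)/r$ for $r>0$.
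Since $G^2\le2\max_tV(t)$,
\[
\EE G\le\int_0^\infty\min\Bigl\{1,\frac{2CT}{r^2}\Bigr\}\,dr=2\sqrt{2CT}.
\]

{\em Step 2: Counting the lost slots.} Let $\delta\in(0,1]$ be a lower bound
on the positive entries of the finitely many vectors $\ve b_n(c)$. Charge each
lost slot $t<T$ to one empty input queue of $n(t)$, and let $L_k$ be the
number of slots charged to queue $k$.

Suppose $L_k>0$, and let $\tau$ be the last slot charged to $k$. Then
$Q_k(\tau)=0$, so $D_k(\tau)\le G$ by \eqref{eq:decomp}. Each of the $L_k-1$
earlier slots charged to $k$ contributes at least $\delta$ to $D_k(\tau)$. A
lost slot contributes a negative amount only if $k$ is an output of its
preferred activity. Such a slot contributes at least $-1$, and by acyclicity
it is charged to a queue $j<k$. Hence
\[
\delta(L_k-1)-\sum_{j<k}L_j\le D_k(\tau)\le G .
\]
Put $S_k=G+1+\sum_{j\le k}L_j$ for $0\le k\le K$. The last display gives
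$L_k\le S_{k-1}/\delta$, which also holds if $L_k=0$. Thus
$S_k\le(1+1/\delta)S_{k-1}$. Every lost slot contributes at most $1$ to
$D_k(T)$, so \eqref{eq:decomp} yields
\[
Q_k(T)\le G+\sum_{j=1}^KL_j\le(1+1/\delta)^K(G+1).
\]
Taking expectations and applying Step~1 completes the proof.
\end{IEEEproof}

{\em Remark 1:} Proposition~\ref{prop:spn} contains
\cite[Proposition~3]{KW}. The positivity hypothesis follows from Assumption~2
of that paper. Its flow-balance condition says that
$\lam=\av{\sum_ns_n\ve b_n}$ for some probability vectors $(s_n(c))_n$ on the
activities. This implies \eqref{eq:cond}, because an average is at most a
maximum. The probability vectors need not be interior points.

{\em Remark 2:} A variant proposed without proof in \cite[Section~V]{KW}
updates the counters by $\ve a(t)-\ve B(t)$, where in a lost slot $\ve B(t)$
is sampled as if $n(t)$ had been executed. Proposition~\ref{prop:spn} holds
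for it too. Identity \eqref{eq:decomp} remains true when $\ve M(t)$ is the sum
of $\ve B(\tau)-\ve b(\tau)$ over the lost slots $\tau<t$, and both steps
apply as before.

\section{The Combined Dynamic INC Solution}\label{sec:combined}

It remains to connect the outer bound $\Preg$ with condition \eqref{eq:cond}.

\begin{lemma}\label{lem:key}
If $(R_1,R_2)\in\Preg$, then the operations of Table~\ref{tab:bp} satisfy
\eqref{eq:cond} with $\lam=(R_1,R_2,0,0,0)$.
\end{lemma}

\begin{IEEEproof}
Take $\alpha,\beta$ satisfying \eqref{eq:alpha} and \eqref{eq:beta}. Moving
them toward the constant function $1$ preserves the two left-hand
inequalities. By continuity, we may therefore assume that
\begin{equation}\label{eq:tight}
R_1=\av{u(1-\beta)},\qquad R_2=\av{u(1-\alpha)}.
\end{equation}

Fix $\ve v=(x_1,x_2,m,y_1,y_2)$, and let $\Phi(c)$ be the largest back
pressure under quality $c$. We must show that $\av\Phi\ge x_1R_1+x_2R_2$.
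Replacing each $y_i$ by $y_i^+=\max\{y_i,0\}$ cannot increase $\Phi$. Indeed,
the pressures of NC1, NC2, PM and RC do not increase, and the largest of the
other four is $p_1y_1^++p_2y_2^+$ both before and after. So we may assume
$y_1,y_2\ge0$.

Put $w=(m-y_1-y_2)^+$. Using NC1, NC2, PM, and the better of CX and RC, in
that order, we have
\begin{align*}
\Phi&\ge u(x_1-y_1)+p_1y_1,\\
\Phi&\ge u(x_2-y_2)+p_2y_2,\\
\Phi&\ge u(x_1-y_1)+u(x_2-y_2)-uw,\\
\Phi&\ge p_1y_1+p_2y_2+uw.
\end{align*}
Average these four lines with the weights
\[
\alpha(1-\beta),\quad(1-\alpha)\beta,\quad
(1-\alpha)(1-\beta),\quad\alpha\beta,
\]
which are nonnegative and sum to one. This gives
\begin{align*}
\Phi\ge{}&u(1-\beta)(x_1-y_1)+u(1-\alpha)(x_2-y_2)\\
&+p_1\alpha y_1+p_2\beta y_2+u\bigl(\alpha-(1-\beta)\bigr)w.
\end{align*}
Now average over the channel quality and use \eqref{eq:tight}:
\begin{align*}
\av\Phi\ge{}&x_1R_1+x_2R_2+y_1\bigl(\av{p_1\alpha}-R_1\bigr)\\
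&+y_2\bigl(\av{p_2\beta}-R_2\bigr)+w\bigl(\av{u\alpha}-R_1\bigr).
\end{align*}
The last three terms are nonnegative by \eqref{eq:alpha}, \eqref{eq:beta} and
$u\ge p_1$.
\end{IEEEproof}

Let $\Sseven$ be the set of $(R_1,R_2)\ge0$ such that the seven operations,
scheduled by $\SCH$, are mean-rate stable for every arrival process of
Section~\ref{sub:model} with that mean. We can now prove the main result.

\begin{proposition}\label{prop:main}
In the model of Section~\ref{sub:model}, suppose that either
\begin{enumerate}
\item[(a)] $p_1(c),p_2(c)>0$ for all $c$, with any tie-breaking rule; or
\item[(b)] ties are broken in favor of an operation with the fewest input
queues, with any reception probabilities.
\end{enumerate}
Then
\[
\Sseven=\Snc=\Creg=\Preg .
\]
Moreover, whenever $(R_1,R_2)\in\Preg$, the scheme satisfies
$\EE|\buf_i(t)|=O(\sqrt t)$ for $i=1,2$.
\end{proposition}

Case (a) includes every channel that satisfies Assumption~2 of \cite{KW}. Case
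(b) fixes a choice that \cite{KW} leaves open, and covers all the remaining
channels.

\begin{IEEEproof}
We first check the positivity hypothesis of Proposition~\ref{prop:spn}. Each
input queue of an operation is consumed with probability $u$, $p_1$ or $p_2$,
so case (a) is immediate. In case (b), suppose that this probability is zero
for some input of operation $n$ under quality $c$. By Table~\ref{tab:bp},
either $\ve b_n(c)=\ve 0$, or $n$ is CX and has the same vector as DX1 or DX2.
So $n$ ties with an operation that has fewer inputs, and it is not preferred.

For $(R_1,R_2)\in\Preg$, Lemma~\ref{lem:key}, Proposition~\ref{prop:spn} and
\eqref{eq:buffer} now give the backlog bound. With
Proposition~\ref{prop:outer}, we obtain
\[
\Creg\subseteq\Preg\subseteq\Sseven\subseteq\Snc\subseteq\Preg .
\]

Finally, we show $\Preg\subseteq\Creg$ by the usual clean-up argument (cf.\
\cite[Remark~1]{HS}). Let $(R_1,R_2)\in\Preg$, so that
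$R_i\le\av{p_i}\le1$. Given messages of $\lfloor TR_i\rfloor$ packets, the
source feeds them to the scheme for $T$ slots as Bernoulli arrivals of rates
$R_i$, padding with dummy packets if necessary. The expected number of message
packets not yet fed in is $O(\sqrt T)$, since the arrival totals have variance
at most $T$. The expected number fed in but not decoded is also $O(\sqrt T)$,
by the backlog bound and the invariant of Section~\ref{sub:dec}.

The source then repeats each missing message packet uncoded until its client
receives it. If $R_i>0$, a session-$i$ packet takes $1/\av{p_i}\le1/R_i$ slots
on average; if $R_i=0$, there are no such packets. By Markov's inequality,
$\lceil T^{2/3}\rceil$ extra slots suffice with probability tending to one.
Fixing the arrival pattern with the smallest error probability gives
deterministic block codes of length $T+o(T)$. Hence $(R_1,R_2)\in\Creg$.
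\end{IEEEproof}

{\em Example:} The motivating channel of \cite{KW} has two equally likely
qualities. Under the first, exactly one client receives, each with probability
$1/2$. Under the second, both receive. Taking $\alpha=\beta=0$ under the first
quality and $\alpha=\beta=1$ under the second shows that
$(1/2,1/2)\in\Preg$. The weights in Lemma~\ref{lem:key} then select PM on the
poor channel and the better of CX and RC on the good one. This rate pair lies
on the boundary, since \eqref{eq:alpha} gives $R_1+R_2\le\av u=1$.
Proposition~\ref{prop:main} shows that the scheme is mean-rate stable there.

\section{Conclusion}

For two downlink flows with i.i.d.\ channel quality, the optimality of the
Kuo--Wang scheme follows from three short arguments. An entropy bound supplies
two numbers for each channel quality. Product weights built from these numbers
show that the largest back pressure balances the arrivals. A pathwise count
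then transfers the resulting bound from the scheduler's counters to the real
queues. We have not treated the extensions to rate adaptation and Markovian
quality, which \cite{KW} supports by simulation.

\end{document}
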